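# Sharing a Gang Reservation among the Jobs of a DAG Task: The Worst-Case Budget Is Engset's Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reservation-based scheduling of directed-acyclic-graph (DAG) tasks gives each job its own reservation, which idles whenever that job lacks parallelism. With arbitrary deadlines, several jobs of a task are pending at once and could fill each other's gaps. We determine exactly how much this saves in the worst case.

We consider preemptive schedules with migration that know the DAG and keep at most $K$ jobs in progress on a gang of $m$ processors. Take all DAGs with longest path at most $L$ in which $n$ paths leave volume at most $W$ uncovered, where $nK\le m$. We prove that the worst-case optimal long-run budget per job is $L$ divided by the mean of an Engset distribution. For $K=n=1$ this is Graham's bound, and for larger $K$ the wasted fraction of the service is at most $(mL/W)^K/K!$. A periodic gang reservation with any larger budget guarantees a response time of $2K$ periods, whereas with any smaller budget some DAG exceeds $K$ periods. For a budget larger by a fixed factor, the guarantee is $K+O(\sqrt{K\log K})$ periods.

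## I. Introduction

Hierarchical scheduling isolates a parallel real-time task by executing it inside a reservation. The price is service that is reserved but not used. For a DAG with total volume $C$ and longest path $L$, Graham's bound [1] asks for $L+(C-L)/m$ time units on $m$ processors, so that $(m-1)L$ units of service are lost per job. Federated scheduling [2] and its reservation-based form [3] rest on this bound.

Ueter, Günzel, von der Brüggen, and Chen [4] reduce the budget with a collection of $n$ paths. If the paths leave volume $W$ uncovered, a gang of $m$ processors with budget $L+W/(m-n+1)$ suffices. He et al. [5], [6] prove bounds of this form for all work-conserving schedulers and compute the best paths. Still, the reservations evaluated in [4] waste between 53% and 62% of their service on average.

All of these bounds concern one job. In [4], the *association of service* property ties each reservation instance to a single job, even when the deadline $D$ spans many periods $T$. This leads to our question: *if up to $K$ jobs of a task may share one gang, what budget per job is needed?*

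Two answers are immediate. One can split the gang into $K$ smaller gangs, or one can merge $K$ jobs into a single DAG. In both cases the resulting bound on the waste falls roughly like $1/K$. The true answer is much smaller, and it is a classical formula of teletraffic theory, although the problem contains no randomness. A steady-state formula for a queue turns out to be exactly what an optimal offline scheduler can achieve on the worst DAG.

**Contributions.** Throughout, schedules are preemptive, may migrate subjobs, and are built from full knowledge of the DAG.

- In Section III we show that, for $nK\le m$, every DAG with parameters $L,n,W$ can be served with the long-run *Engset budget* $B_K$ of Definition 2.
- In Section IV we construct fork-join DAGs on which the optimal budget is arbitrarily close to $B_K$ (Theorem 11). To our knowledge, no tight extension of Graham's bound to $2\le K<m$ overlapping jobs was known.
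- In Section V we turn this into hard guarantees for sporadic tasks. With a budget between $(1+\varepsilon)B_K$ and $T$ in each period, a cyclic table achieves response time $\min\{2K,\;K+O(\sqrt{K\log(2K/\varepsilon)})\}\cdot T$. With a budget below $B_K$, no dispatcher achieves $KT$ for all these DAGs (Theorem 13).
- As an asymptotic consequence, if $D\ge 2T$ and $D-L\ge 70\sqrt{DT\ln(D/T)}$, then $\lceil C/T+3C/(D-L)\rceil$ dedicated processors suffice (Corollary 16). The per-job reservations of [3] occupy at least $\frac{C-L}{T}\cdot\frac{D}{D-L}$ processors on average. In this range, the multiplicative cost of a tight deadline thus becomes additive.

## II. Task Model and Problem Description

A sporadic task $(G,D,T)$ releases jobs at times $\ge0$ that are at least $T$ apart. Each job is a copy of the DAG $G$ and must finish within $D$ of its release. Jobs of the same task may execute in parallel.

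**Volume and Paths.** Each subtask $v$ has a real worst-case execution time $vol(v)>0$, and $C$ is the total volume. For $L,W>0$ and an integer $n\ge1$, let $\mathcal D(L,n,W)$ be the class of DAGs such that

- every path has volume at most $L$, and
- some collection of at most $n$ paths leaves subtasks of total volume at most $W$ uncovered.

These are the parameters of the bound in [4]. A DAG with longest path $L<C$ belongs to $\mathcal D(L,1,C-L)$.

**Schedules.** We schedule on $m$ identical processors. Preemption and migration are free, and occur finitely often in bounded time. A job is *open* from the first time it executes until it finishes.

**Definition 1 (Cycle Time).** Let $\mathrm{OPT}_K(H)$ be the infimum of the makespans of schedules for $H$ copies of $G$ that have at most $K$ open jobs at all times. The *cycle time* of $G$ is
$$\mathrm{cyc}_K(G):=\lim_{H\to\infty}\frac{\mathrm{OPT}_K(H)}{H}=\inf_{H\ge1}\frac{\mathrm{OPT}_K(H)}{H}.$$

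The limit exists and equals the infimum because $\mathrm{OPT}_K$ is subadditive. Unless stated otherwise, we assume $nK\le m$ and write
$$\mu:=m/n,\qquad \sigma:=\mu-K\ge0,\qquad r:=nL/W.$$

**Definition 2 (Engset Budget).** The Engset distribution on $\{0,\dots,K\}$, its mean, and the Engset budget are
$$p_j:=\frac{\binom{\mu}{j}r^j}{\sum_{i=0}^K\binom{\mu}{i}r^i},\qquad J:=\sum_{j=0}^K j\,p_j,\qquad B_K:=\frac{L}{J}.$$
Here $\binom{\mu}{j}=\mu(\mu-1)\cdots(\mu-j+1)/j!$, and $\mu$ need not be an integer.

For $n=1$ and $W=C-L$, this reads
$$B_K=\frac{L}{\mathbb E[X\mid X\le K]},\qquad X\sim\mathrm{Binomial}(m,\,L/C).$$
In that case $B_1=L+(C-L)/m$ is Graham's bound, and $B_m=C/m$.

**Waste.** Summing $(j+1)p_{j+1}=r(\mu-j)p_j$ over $j<K$ gives $J(1+r)/r=\mu-\sigma p_K$. Equivalently,
$$mB_K\,(1-\omega_K)=nL+W,\qquad \omega_K:=\Big(1-\frac{nK}{m}\Big)p_K. \tag{1}$$
So $\omega_K$ is the fraction of the service $mB_K$ that a job of volume $nL+W$ leaves unused. With $a:=\mu r=mL/W$ we have $\omega_K\le a^K/K!$. If $m\to\infty$ with $a,n,K$ fixed, then $\omega_K$ tends to Erlang's loss formula $(a^K/K!)\big/\sum_{j\le K}a^j/j!$.

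## III. Parallel Job Progression

Fix $G\in\mathcal D(L,n,W)$. We let each job replay its earliest-start schedule at a variable speed, and then choose the speeds so that the average throughput can be computed exactly.

### A. Progression Concepts

Execute $G$ as early as possible on unboundedly many processors, starting at time $0$. Let $A(y)$ be the set of subtasks that execute at time $y\in[0,L)$, and let $A(L):=\emptyset$. We call $0$, $L$, and the points where $A$ changes *breakpoints*.

The set $A(y)$ contains at most one subtask of each path. Hence $|A(y)|$ is at most $n$ plus a non-negative step function whose integral is at most $W$. For every $W'>W$, there is therefore a smooth, positive, $L$-periodic function $u$ with
$$|A(y)|\le n\,(1+u(y))\quad(0\le y<L),\qquad \bar u:=\frac1L\int_0^L u(y)\,dy=\frac{W'}{nL}. \tag{2}$$
We write $B'$ for the Engset budget with $W'$ in place of $W$. It tends to $B_K$ as $W'\to W$.

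**Definition 3 (Progression).** A *progression* gives each job $k$ a window $[s_k,e_k]$ and a non-decreasing Lipschitz function $y_k:\mathbb R\to[0,L]$ with $y_k(s_k)=0$ and $y_k(e_k)=L$. Every bounded interval meets only finitely many windows, and almost everywhere
$$\dot y_k\le 1\ \text{ for all }k,\qquad \sum_k|A(y_k)|\,\dot y_k\le m. \tag{3}$$

**Lemma 4 (Realization).** For every progression, there is a schedule that executes each job completely within its window.

*Proof.* Cut the time axis at all window endpoints and whenever some $y_k$ first reaches a breakpoint. Consider a piece $I$ between consecutive cuts. There, $y_k$ stays between two consecutive breakpoints and grows by some $\delta_k\le|I|$. Let $A_k$ be the value of $A$ between these breakpoints.

We give $\delta_k$ units of execution to each subjob of job $k$ in $A_k$. By (3), these amounts sum to at most $m|I|$. McNaughton's wrap-around rule [7] schedules any amounts of size at most $|I|$ and sum at most $m|I|$ within $I$. In total, each subjob receives its volume. Its predecessors end no later than it starts in the earliest-start schedule, so they are completed in earlier pieces. ∎

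### B. Balanced Progression

We place $K$ *lanes* on a circle of length $L$, where one lap of a lane corresponds to one job. Our speeds are a deterministic version of the balanced allocations of queueing theory [8], [9], [10]. Let $e_h(\cdot)$ denote the elementary symmetric polynomial of degree $h$, and let
$$\gamma_h:=\prod_{i=1}^h\frac{i}{\sigma+i},\qquad \gamma_0:=1.$$

**Definition 5 (Balanced Flow).** For $x\in(\mathbb R/L\mathbb Z)^K$, put $u_i:=u(x_i)$ and
$$Q(x):=\sum_{h=0}^{K}\gamma_h\,e_h(u_1,\dots,u_K),\qquad P_i(x):=\sum_{h=0}^{K-1}\gamma_h\,e_h\big((u_j)_{j\ne i}\big).$$
The *balanced flow* is the solution of $\dot x_i=P_i/Q$. A *completion* is an instant at which a lane passes $0$.

Let $\nu$ be the probability measure on $[0,L)^{K-1}$ whose density is proportional to $P_K$.

**Lemma 6 (Flow Properties).** The balanced flow has the following properties.

1. $0<\dot x_i\le1$ and $\sum_i(1+u_i)\,\dot x_i\le\mu$.
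2. Lanes that start at distinct points never meet.
3. Draw the initial state with density proportional to $Q$. Let $S\subseteq[0,L)^{K-1}$ be measurable and invariant under permutations. The expected number of completions in $(0,t]$ at which the other $K-1$ lanes form a point of $S$ is $\nu(S)\,t/B'$.

*Proof.* **Capacity.** We have $1\le P_i\le Q$. With $e_h:=e_h(u_1,\dots,u_K)$,
$$\sum_i e_h\big((u_j)_{j\ne i}\big)=(K-h)\,e_h,\qquad \sum_i u_i\,e_h\big((u_j)_{j\ne i}\big)=(h+1)\,e_{h+1}.$$
Since $h\gamma_{h-1}=(\sigma+h)\gamma_h$, it follows that
$$\sum_i(1+u_i)P_i=K+\sum_{h=1}^K\big((K-h)\gamma_h+h\gamma_{h-1}\big)e_h=\mu Q-\sigma\le\mu Q.$$

**Order.** If $x_i=x_j$, then $P_i=P_j$. The set $\{x_i=x_j\}$ is thus invariant, and the second claim follows from uniqueness of solutions.

**Throughput.** Since $P_i$ does not depend on $x_i$, the field $Q\dot x=(P_i)_i$ has divergence zero. By Liouville's theorem, the flow preserves the density $Q/\!\int Q$.

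For small $\tau$, the initial states for which lane $i$ passes $0$ during $(0,\tau]$, with the other lanes in $S$, form a flow box. Its probability is $\tau$ times the flux $\int_S P_i\big/\!\int Q$. By invariance, we may add this over consecutive time intervals. Summing over $i$ and integrating the multilinear polynomials, the expected number in the claim is
$$\nu(S)\,t\cdot\frac{K\sum_h\gamma_h\binom{K-1}{h}\bar u^h}{L\sum_h\gamma_h\binom{K}{h}\bar u^h}
=\nu(S)\,\frac tL\cdot\frac{\sum_h(K-h)\,\gamma_h\binom{K}{h}\bar u^h}{\sum_h\gamma_h\binom{K}{h}\bar u^h}.$$
By induction on $h$, we have $\gamma_h\binom Kh=\binom{\mu}{K-h}\big/\binom{\mu}{K}$. Also $1/\bar u=nL/W'$. Substituting $j=K-h$ shows that the last fraction is the Engset mean for $W'$, which is $L/B'$. ∎

**From Lanes to Jobs.** Almost every trajectory has distinct lanes, and we consider only those. Lift the lanes to the real line and list all their translates by multiples of $L$ in decreasing order as $X_k(t)$, $k\in\mathbb Z$. Then $X_{k+K}=X_k-L$. Define
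$$y_k:=\min\{L,\max\{0,X_k\}\},$$
and let $f_k$ be the time at which $X_k=L$. The times $f_k$ increase strictly with $k$ and are exactly the completions. Job $k$ moves only during $[f_{k-K},f_k]$. By (2) and Lemma 6, the functions $y_k$ form a progression with these windows.

**Theorem 7 (Sufficient Budget).** If $nK\le m$, then $\mathrm{cyc}_K(G)\le B_K$ for every $G\in\mathcal D(L,n,W)$.

*Proof.* By Lemma 6, for every $t$ some trajectory has at least $t/B'$ completions in $(0,t]$. All but $K$ of these jobs have their window in $[0,t]$. Lemma 4 schedules them with at most $K$ open jobs. Thus $\mathrm{cyc}_K(G)\le t/(t/B'-K)$ for large $t$. Let $t\to\infty$ and then $W'\to W$. ∎

## IV. Worst-Case DAGs

The balanced flow makes no attempt to align the narrow parts of one job with the wide parts of another. We now show that, on suitable DAGs, no alignment does better.

The construction places narrow stages at many widely separated scales. While one job crosses a long narrow stage, the other jobs face the same problem with one lane fewer and one scale fewer. This recursion leads to a differential equation that the Engset formula solves.

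### A. The Differential Equation

Keep $\sigma$ and $K$ fixed. For $0\le k\le K$ and $s\ge0$, define
$$Y_k(s):=\sum_{j=0}^k\binom{k+\sigma}{j}(e^s-1)^j,\qquad g_k:=\frac{Y_k'}{Y_k},\qquad \iota_k:=k+\sigma-g_k.$$
For $k\ge1$, let $\alpha_k:=\iota_{k-1}-\iota_k=g_k-g_{k-1}-1$. The quantities $g_k$ and $\iota_k$ will be the used and the idle capacity of $k$ lanes, in units of $n$ processors. At $s^*:=\ln(1+r)$,
$$g_K(s^*)=\frac{(1+r)J}{r}=\frac{L+W/n}{B_K}. \tag{4}$$

**Lemma 8 (Convexity).** For $1\le k\le K$, we have $g_k'=-g_k\alpha_k$ and $\alpha_k\ge0$. Moreover,
$$\iota_{k-j}\ge\iota_k+j\,\alpha_k\qquad(0\le j\le k). \tag{5}$$

*Proof.* We have $g_0=0$, and $Y_k'=(k+\sigma)e^sY_{k-1}$ for $k\ge1$. Hence $g_k=(k+\sigma)e^sY_{k-1}/Y_k>0$ and $g_k(0)=k+\sigma$. Logarithmic differentiation gives $g_k'/g_k=1+g_{k-1}-g_k=-\alpha_k$.

Set $\alpha_0:=0$ and $\beta_k:=\alpha_{k-1}-\alpha_k$. Then
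$$\alpha_k'=g_{k-1}\alpha_{k-1}-g_k\alpha_k=g_{k-1}\beta_k-(1+\alpha_k)\alpha_k .$$
Subtracting consecutive equations gives, for $k\ge2$,
$$\beta_k'=g_{k-2}\beta_{k-1}-(g_{k-1}+1+\alpha_{k-1}+\alpha_k)\,\beta_k .$$
Initially, $\alpha_1(0)=\beta_2(0)=\sigma$, while $\alpha_k(0)=0$ for $k\ge2$ and $\beta_k(0)=0$ for $k\ge3$.

A solution of $z'=\varphi-\chi z$ with $\varphi\ge0$ and $z(0)\ge0$ stays non-negative. Since $g_0=0$, induction on $k$ yields $\alpha_k\ge0$ for $k\ge1$ and $\beta_k\ge0$ for $k\ge2$. Thus $\alpha_1\ge\dots\ge\alpha_K$, which implies (5). ∎

### B. Multi-Scale Patterns

**Definition 9 (Hard Pattern).** A *pattern* is a periodic set $\mathcal N\subseteq\mathbb R$ that consists of finitely many intervals $[x,x')$ per period. We call its points *narrow*.

A *walk* on a bounded time interval $I$ is a continuous, piecewise linear, non-decreasing function $z$ with $\dot z(t)\le1$ for almost all $t$ with $z(t)\in\mathcal N$. The *loss* of $k$ walks is
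$$\Lambda:=\int_I\Big(k+\sigma-\sum_{i=1}^k\dot z_i\Big)^+dt.$$
The pattern is *$(s,\eta)$-hard* if its narrow points have density $1-e^{-s}$ and there is a constant $c\ge0$ such that
$$\Lambda\ge(\iota_k(s)-\eta)\,|I|-c$$
for all $0\le k\le K$, all $I$, and all $k$ walks on $I$.

Walks may start anywhere, and their speed outside $\mathcal N$ is unrestricted. This freedom makes the induction possible.

**Lemma 10 (Existence).** For every $\eta>0$, there is an $(s^*,\eta)$-hard pattern.

*Proof.* The empty pattern with period $1$ is $(0,0)$-hard, because $\iota_0=\sigma$ and $\iota_k(0)=0$ for $k\ge1$.

We show that, whenever $s+\delta\le s^*$, an $(s,\eta)$-hard pattern yields an $(s+\delta,\eta+\kappa\delta^2)$-hard pattern. Here $\kappa$ depends only on $K$, $\sigma$, and $s^*$. After $q$ steps with $\delta=s^*/q$, the error is $\kappa(s^*)^2/q$, which proves the lemma.

**Construction.** Let $c$ be the constant of the old pattern, and let $\theta:=1-e^{-\delta}$. One period of the new pattern consists of $R$ old periods followed by a narrow interval of length $\ell$, which we call a *bottleneck*. We choose $\ell$ to be the fraction $\theta$ of the new period, and $R$ so large that $2Kc/\ell\le\delta^2$. The new narrow density is $1-(1-\theta)e^{-s}=1-e^{-(s+\delta)}$.

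The case $k=0$ is trivial, so consider $k\ge1$ walks on $I$. Let $j(t)$ be the number of them that are in bottlenecks. Below, $\iota_k$, $\alpha_k$, and $g_k$ are evaluated at $s$, and $O(1)$ is independent of $I$ and of the walks.

**Loss from the Old Scales.** Crossing a bottleneck takes time at least $\ell$, so each walk visits at most $|I|/\ell+2$ bottlenecks. Cut $I$ whenever a walk enters or leaves one. This produces at most $2K|I|/\ell+O(1)$ pieces.

In a piece $I'$, the $j$ walks in bottlenecks have total speed at most $j$. Each of the other $k-j$ walks is, after a translation, a walk for the old pattern. The loss in $I'$ is at least the loss of these $k-j$ walks, which is at least $(\iota_{k-j}-\eta)|I'|-c$. Summing over the pieces and applying (5),
$$\Lambda\ge(\iota_k-\eta-\delta^2)\,|I|+\alpha_k\int_I j(t)\,dt-O(1). \tag{6}$$

**Time in Bottlenecks.** A walk that advances by $\Delta z$ covers at least $\theta\,\Delta z-\ell$ of that distance in bottlenecks, at speed at most $1$. By the definition of the loss, the $k$ walks together advance by at least $(k+\sigma)|I|-\Lambda$. Therefore
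$$\int_I j(t)\,dt\ge\theta\big((k+\sigma)|I|-\Lambda\big)-O(1).$$

**Conclusion.** Insert this into (6), use $\alpha_k\ge0$, and solve for $\Lambda$:
$$\Lambda\ge\Big(k+\sigma-\frac{g_k}{1+\theta\alpha_k}-\eta-\delta^2\Big)|I|-O(1).$$
Since $g_k'=-g_k\alpha_k$, Taylor's theorem gives
$$\frac{g_k(s)}{1+\theta\alpha_k(s)}=g_k(s+\delta)+O(\delta^2),$$
uniformly in $k\le K$ and $s+\delta\le s^*$. This completes the step. ∎

**Theorem 11 (Exact Worst-Case Budget).** If $nK\le m$, then
$$\sup_{G\in\mathcal D(L,n,W)}\mathrm{cyc}_K(G)=B_K .$$
The supremum is approached by fork-join DAGs, that is, sequences of stages in which each stage precedes the next completely.

*Proof.* By Theorem 7, only the lower bound remains. Take an $(s^*,\eta)$-hard pattern. Scaling positions and time by the same factor preserves hardness, so we may assume that the period is $L+W/n$. Since $1-e^{-s^*}=nL/(nL+W)$, one period has narrow length $L$ and remaining length $W/n$.

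**The DAG.** Fix an integer $b\ge n$ and read one period from left to right, starting at $0$.

- A narrow interval of length $\lambda$ becomes a stage of $n$ subtasks, each of volume $\lambda$.
- Any other interval of length $\lambda$ becomes a stage of $b$ subtasks, each of volume $n\lambda/b$.

Each subtask precedes all subtasks of the next stage. The resulting DAG $G$ has longest path $L+W/b$. Some $n$ paths cover all narrow stages and thus leave volume at most $W$ uncovered.

**Any Schedule.** Consider a schedule of $H$ jobs with makespan $t$ and at most $K$ open jobs. By greedy interval coloring, the jobs split into $K$ sequences such that no two jobs of a sequence are open together. Let $z_i$ be the executed volume of sequence $i$, divided by $n$. In a narrow stage a job uses at most $n$ processors, so $z_i$ is a walk.

Since $\sum_i\dot z_i\le\mu=K+\sigma$, the loss on $[0,t]$ is exactly $\mu t-H(L+W/n)$. Hardness gives
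$$H\,(L+W/n)\le\big(g_K(s^*)+\eta\big)\,t+c .$$
Hence $\mathrm{cyc}_K(G)\ge(L+W/n)/(g_K(s^*)+\eta)$, which tends to $B_K$ as $\eta\to0$ by (4).

Finally, multiplying all volumes by $L/(L+W/b)$ puts $G$ into $\mathcal D(L,n,W)$ and multiplies its cycle time by the same factor. Let $b\to\infty$. ∎

## V. Hierarchical Scheduling

A cycle time is a long-run average. For hard deadlines, every single job must be served in time, whatever the arrival pattern and the timing of the service.

### A. Shared Gang Reservation

**Definition 12 (Shared Gang Reservation).** A *shared gang reservation* $(m,E,T)$ with $0<E\le T$ provides $m$ processors simultaneously for exactly $E$ time units in each frame $[iT,(i+1)T)$, $i\ge0$. The service may be placed arbitrarily within the frame and may be used by any pending job of the task.

To the underlying scheduler, this is a periodic implicit-deadline gang task. As in [4], we assume that its schedulability has been verified. The case $E=T$ corresponds to $m$ dedicated processors.

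**Theorem 13 (Shared Gang Provisioning).** Let $nK\le m$, and consider a shared gang reservation $(m,E,T)$ for a task with minimum inter-arrival time $T$.

1. Let $0<\varepsilon\le1$ and $E\ge(1+\varepsilon)B_K$, and set
$$\Delta:=\Big\lceil2\sqrt{K\ln(8K/\varepsilon)}\Big\rceil,\qquad d:=\min\{K-1,\;6\Delta\}.$$
For every $G\in\mathcal D(L,n,W)$, there is a dispatching table under which every job has response time at most $(K+d+1)T\le2KT$. The table repeats after at most $7K/\varepsilon+1$ frames. The bound also holds if subjobs finish early.
2. If $E<B_K$, then there is a $G\in\mathcal D(L,n,W)$ for which no dispatcher guarantees response time $KT$.

For the first part, we cut a stretch out of a trajectory of the balanced flow and repeat it. We use the notation $y_k,f_k$ of Section III. A set of consecutive indices is *$d$-stable* if all $a,b$ in it satisfy
$$y_{b+i-d}(f_b)\ge y_{a+i}(f_a)\qquad\text{for all }i\in\mathbb Z. \tag{7}$$
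This says that the state at $f_b$ can be reset to the state at $f_a$ at a cost of $d$ jobs. A pair $a<b$ is *fast* if $f_b-f_a\le(b-a-d)E$.

**Lemma 14 (Closing a Cycle).** Suppose that a $d$-stable set contains a fast pair and that its completions lie in an interval of length $t$. Then there is a schedule of jobs $q\in\mathbb Z$ that executes job $q$ within $[(q-K-d)E,\,qE]$. It repeats after $HE$ time units for an integer $H\le t/E+1$.

*Proof.* Choose a fast pair in the set with $b-a$ minimal. Shift indices and time so that $a=0$ and $f_0=0$. Put $H:=b-d$. Then $0<f_b\le HE$, so $H\ge1$. For $0<k<b$, neither $(0,k)$ nor $(k,b)$ is fast. Hence
$$(k-d)E\le f_k\quad(0\le k<b),\qquad f_k\le kE\quad(0\le k\le b). \tag{8}$$
In particular, $(H-1)E\le f_{b-1}\le t$.

**Repetition.** For $\rho\in\mathbb Z$ and $0\le\tau<HE$, define
$$\tilde y_q(\rho HE+\tau):=y_{q-\rho H}\big(\min\{\tau,f_b\}\big).$$
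So round $\rho$ replays the trajectory on $[0,f_b]$, with job $q$ in the role $k=q-\rho H$. By (7), $\tilde y_q$ can only jump downwards between rounds. Its running maximum $\hat y_q$ is therefore Lipschitz and non-decreasing. At almost every time, $\hat y_q$ either has derivative zero, or has the same value and derivative as $\tilde y_q$. Thus the functions $\hat y_q$ satisfy (3).

**Start.** Suppose $\rho HE+\tau\le(q-K-d)E$, and let $k=q-\rho H$. Then $0\le\tau\le(k-K-d)E$, so $k\ge K$. If $k-K<b$, then $\tau\le f_{k-K}$ by (8). Otherwise $f_b\le f_{k-K}$. In both cases $\tilde y_q=0$, because $y_k$ vanishes until $f_{k-K}$.

**Finish.** Choose $\rho$ with $k=q-\rho H\in\{1,\dots,H\}$. Then $k\le b$, so $\hat y_q$ reaches $L$ by time $\rho HE+f_k\le qE$.

The $\hat y_q$ thus form a progression with the claimed windows. It is invariant under shifting time by $HE$ and indices by $H$, and the construction in Lemma 4 can be carried out with the same invariance. ∎

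**Lemma 15 (Regular Completions).** For $d$ as in Theorem 13, there is a permutation-invariant set $S\subseteq[0,L)^{K-1}$ with $\nu(S)\le\varepsilon/(6(K+1))$ and the following property. Call an index $k$ *regular* if the other lanes at time $f_k$ form a point outside $S$. Then every set of consecutive regular indices is $d$-stable.

*Proof.* At time $f_a$, the jobs up to $a$ have progress $L$, and the jobs from $a+K$ on have progress $0$. The jobs $a+1,\dots,a+K-1$ occupy the other lanes in decreasing order. If $d=K-1$, then (7) always holds, and we take $S=\emptyset$. So let $d=6\Delta$.

**Structure of $\nu$.** Expanding $P_K$ shows that $\nu$ is a mixture. First draw $h\in\{0,\dots,K-1\}$ with probability $w_h\propto\gamma_h\binom{K-1}{h}\bar u^h$, and then a uniformly random set of $h$ coordinates. These coordinates have density $u/(L\bar u)$, the others are uniform, and all are independent.

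The ratio $w_{h+1}/w_h=\bar u\,(K-1-h)/(\sigma+h+1)$ is multiplied by at most $1-1/K$ when $h$ increases by one. If $h^*$ is a mode, then $w_{h^*\pm i}\le e^{-i(i-1)/(2K)}$. Hence
$$\Pr\big[|h-h^*|>\Delta\big]\le Ke^{-\Delta^2/(2K)}.$$

**Concentration.** Let $\Gamma(y)$ be the number of coordinates that are at least $y$, and let $\Gamma^*(y):=\mathbb E[\Gamma(y)\mid h=h^*]$. Changing $h$ by one changes the conditional mean by at most one.

We use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [11]. For $N$ independent identically distributed points, it states that the counting function deviates from its mean by more than $\Delta$ somewhere with probability at most $2e^{-2\Delta^2/N}$. We apply it to both groups of coordinates. For $S:=\{\sup_y|\Gamma(y)-\Gamma^*(y)|>3\Delta\}$, this gives
$$\nu(S)\le(K+4)\,e^{-\Delta^2/(2K)}\le\frac{(K+4)\,\varepsilon^2}{64K^2}\le\frac{\varepsilon}{6(K+1)}.$$

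**Stability.** Let $a$ and $b$ be regular, with counting functions $\Gamma_a$ and $\Gamma_b$. These differ by at most $6\Delta=d$. Inequality (7) is trivial if $i\le d$ or $i\ge K$. Otherwise, let $y:=y_{a+i}(f_a)$. Then $\Gamma_a(y)\ge i$, so $\Gamma_b(y)\ge i-d$, which means $y_{b+i-d}(f_b)\ge y$. ∎

*Proof of Theorem 13.* **Finding the Table.** Choose $W'>W$ with $E\ge(1+\varepsilon/2)B'$. Then $B'/E\le1-\varepsilon/3$. Put $t:=7KB'/\varepsilon$ and draw a trajectory as in Lemma 6. Let $N$ be the number of completions in $(0,t]$, and let $N'$ be the number of those that are not regular.

The regular ones form at most $N'+1$ runs of consecutive indices. A run that spans time $\tau$ and contains no fast pair has at most $\tau/E+d+1$ members. If no run contains a fast pair, then
$$N-(d+2)N'\le t/E+d+1 .$$
However, Lemmas 6 and 15 and $d+2\le K+1$ give
$$\mathbb E\big[N-(d+2)N'\big]-\frac tE\ \ge\ \frac t{B'}\Big(1-\frac\varepsilon6\Big)-\frac t{B'}\Big(1-\frac\varepsilon3\Big)=\frac{7K}{6}>d+1 .$$
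So some trajectory has a run with a fast pair. Lemma 14 yields a cyclic schedule with $H\le7K/\varepsilon+1$. We use it as the table and call its jobs *slots*.

**Dispatching.** The dispatcher advances through the table only while the reservation provides service. Frame $i$ thus covers the table interval $[iE,(i+1)E]$. A job that arrives in $((i-1)T,iT]$ takes slot $i+K+d$. Distinct jobs take distinct slots because their arrivals are at least $T$ apart.

This slot is executed in the frames $i,\dots,i+K+d-1$. Hence the job starts after its arrival and has response time at most $(K+d+1)T$. Entries of unused slots, and of subjobs that have finished early, are left idle. No entry moves, so the bound is unaffected.

**Necessity.** Let $E<B_K$. By Theorem 11, some $G\in\mathcal D(L,n,W)$ has $\mathrm{cyc}_K(G)>E$. Release $H$ jobs at times $0,T,\dots,(H-1)T$ with their worst-case execution times. If each finishes within $KT$, then at most $K$ are open at any time. Deleting the times without service gives $\mathrm{OPT}_K(H)\le(H+K-1)E$. This is false for large $H$. ∎

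### B. Dedicated Processors

The per-job reservations of [3] need $m\ge(C-L)/(D-L)$ servers and total service $C+(m-1)L$. This service is at least $(C-L)D/(D-L)$. By Theorem 11 with $K=n=1$, a gang that serves one job at a time cannot guarantee a smaller budget from $C$ and $L$ alone. Sharing removes the factor $D/(D-L)$ when the slack spans sufficiently many periods.

**Corollary 16 (Additive Provisioning).** Consider a sporadic DAG task with volume $C$ and longest path $L$. If $D\ge2T$ and $D-L\ge70\sqrt{DT\ln(D/T)}$, then the task meets all deadlines on
$$m=\Big\lceil\frac CT+\frac{3C}{D-L}\Big\rceil$$
dedicated processors.

*Proof.* **A Bound on the Budget.** Let $n=1$, $W=C-L>0$, and $K\le m$. The ratio $p_{j-1}/p_j$ increases with $j$, so $p_{j-i}/p_j\le p_{K-i}/p_K$ for $i\le j$. Summing over $i$ gives $\sum_{l\le j}p_l\le p_j/p_K$. Summing this over $j$ gives $1+K-J\le1/p_K$. Hence $\omega_K\le1/(1+K-J)$, and (1) implies
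$$m\le\frac{C}{B_K}+\frac{C}{KB_K-L}. \tag{9}$$

**Parameters.** Put
$$\lambda:=\frac DT,\quad \varepsilon:=\frac1\lambda,\quad d^*:=6\Big\lceil2\sqrt{\lambda\ln(8\lambda^2)}\Big\rceil,\quad K:=\lfloor\lambda\rfloor-1-d^*,\quad x:=\frac{T}{1+\varepsilon}.$$
For $\lambda\ge2$ we have $d^*+3\le35\sqrt{\lambda\ln\lambda}$, so $(d^*+3)T\le(D-L)/2$. Therefore $K\ge1$ and
$$Kx-L\ge D-(d^*+3)T-L\ge(D-L)/2 .$$
Since $C/x=C/T+C/D$, it follows that $m\ge C/x+C/(Kx-L)$.

**Conclusion.** Suppose $K\le m$ and $C>L$. Then (9) forces $B_K\le x$. Theorem 13 with $E=T$ has $d\le d^*$ and gives response time at most $(K+d^*+1)T\le D$.

In the remaining cases, $C\le D$ and $C\le mT$. It then suffices to execute each job sequentially and to assign the jobs to the processors in round-robin order. ∎

## VI. Evaluation

The table shows the waste ratio for $m=16$, $n=1$, and $C=16L$. All entries are computed from formulas, not from experiments. The first row splits the gang into $K$ private gangs, and the second merges $K$ jobs into one DAG. Both use Graham's bound. The last row is $\omega_K$.

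| Waste ratio | $K=1$ | $K=2$ | $K=4$ | $K=8$ |
|---|---|---|---|---|
| Private gangs | 48.4% | 30.4% | 15.8% | 5.9% |
| Merged jobs | 48.4% | 31.9% | 19.0% | 10.5% |
| Shared gang (optimal) | 48.4% | 17.9% | 0.96% | 0.00009% |

**Observation.** Private gangs achieve response time about $KT$, while Theorem 13 guarantees $2KT$ for these values of $K$. At an equal deadline of $8T$, the fair comparison is therefore 5.9% against any value above 0.96%.

We have not optimized the constants in Section V. The term $6\Delta$ is smaller than $K-1$ only when $K$ exceeds one thousand. Likewise, Corollary 16 applies only to very large $D/T$.

## VII. Related Work

The closest work is that of Ueter et al. [3], [4], from which we take the path parameters, the gang reservation, and the waste objective. The multi-path bounds of [4], [5], [6] hold for simple list schedulers, whereas our upper bounds need a table. Our case $K=1$, where $B_1=L+W/m$, is essentially Brent's level-by-level argument [12]. The new content lies in $K\ge2$. Eager et al. [13] bound the efficiency of a single job in terms of $C/L$.

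Overlapping jobs of a sporadic DAG task were studied by Baruah et al. [14] and Bonifaci et al. [15], who give schedulability tests and speedup bounds. Federated scheduling for arbitrary deadlines is treated in [16]. The second part of Theorem 13 applies to all such schedulers on dedicated processors. Agrawal et al. [17] prove lower bounds on the maximum response time by forcing all pending DAG jobs into narrow layers at once. Their adversary adapts to a scheduler that does not know the DAGs. In our lower bound, all jobs are copies of one DAG that the scheduler knows completely.

The Engset distribution is the equilibrium of a finite-source loss system, and it also describes a closed network of a processor-sharing station and a delay station. That such equilibria depend only on mean service demands is classical [8], [9], and Bonald and Proutière [10] characterize the balanced allocations with this property. The divergence-free field in Lemma 6 is our adaptation of that idea, and its third statement is a form of the arrival theorem. Lemma 8 is an analogue of the convexity of Erlang's formula in the number of servers [18]. Widely separated scales were used for job shop lower bounds by Feige and Scheideler [19]. We are not aware of an earlier result in which the Engset formula is the exact worst case of an offline scheduling problem.

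## VIII. Conclusion and Future Work

We have determined the worst-case long-run budget of a gang that is shared by $K$ jobs of a DAG task, for preemptive schedules that know the DAG. It extends Graham's bound through the Engset formula. It also determines the budget needed for hard deadlines, up to a factor of at most two in the deadline.

Three questions remain open. First, can the additive term $d$ in Theorem 13 be replaced by a constant? Second, how many preemptions are needed to approach $B_K$? Our tables make no attempt to limit them. Third, how close to $B_K$ can a dispatcher come that sees only the ready subjobs?
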